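# Sharp Criteria for the Entropic Conditional Central Limit Theorem with Heavy-Tailed Conditional Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(\xi_i,\eta_i)_{i\ge1}$ be i.i.d. copies of $(\xi,\eta)$, with $\xi$ real. Let $D_n$ be the relative entropy from the conditional law of $\xi_1+\dots+\xi_n$, given $\eta_1,\dots,\eta_n$, to the Gaussian law with the same mean and variance. Assuming only that $v=\operatorname{Var}(\xi\mid\eta)$ is almost surely finite and not almost surely zero, we determine when $D_n\to0$ almost surely, in probability, and in mean. Define $b_n$ by $n\,\mathbb E\min(v/b_n,1)=1$, and let $\delta_n$ be the corresponding relative entropy for one summand plus independent Gaussian noise of variance $b_n$. Then $D_n\to0$ almost surely if and only if $\mathbb P(D_{n_0}<\infty)>0$ for some $n_0$ and $\sum_n\mathbb P(\delta_n>\varepsilon)<\infty$ for every $\varepsilon>0$. The series condition is automatic when $\mathbb Ev<\infty$. When $\mathbb Ev=\infty$, it can fail even though the conditional Fisher information is bounded and the weak conditional central limit theorem holds almost surely. The proof compares two scales attached to a probability law, one subadditive and one superadditive under convolution.

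*MSC:* 60F05; 60F15, 94A17.

## 1. Introduction

The distance of a real random variable $X$ from normality can be measured by
$$D(X)=\tfrac12\log(2\pi e\operatorname{Var}X)-h(X),$$
its relative entropy to the Gaussian law with the same mean and variance. Following Linnik [8], Barron [1] showed that for i.i.d. summands of finite variance, $D(X_1+\dots+X_n)$ tends to zero as soon as it is finite for one $n$.

For independent summands with different laws, entropic limit theorems were obtained by Johnson [5] and by Bobkov, Chistyakov and Götze [2]. Their hypotheses are of Lindeberg or Lyapunov type, so each summand is negligible. For weak convergence, a theory without negligibility goes back to Zolotarev [17].

In the conditional problem the laws of the summands are selected by side information. Take i.i.d. copies $(\xi_i,\eta_i)$ of a pair $(\xi,\eta)$, and put
$$W_n=\frac{\xi_1+\dots+\xi_n}{\sqrt n},\qquad \boldsymbol\eta_n=(\eta_1,\dots,\eta_n),\qquad D_n=D(W_n\mid\boldsymbol\eta_n).$$
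Here $D_n$ is the random variable obtained by applying $D$ to the conditional law. Rubshtein [12] studied almost sure weak convergence of such conditional laws. Ma, Yao, Yuan and Zhang [9] proved that $\mathbb ED_n\to0$ under a Fisher-information hypothesis. Ye, Yao, Yuan and Wang [16] replaced that hypothesis by $\mathbb Eh(W_{n_0}\mid\boldsymbol\eta_{n_0})>-\infty$ for some $n_0$. Ye and Yao [15] then obtained convergence of Fisher information for log-concave conditional laws. The theorems in [9, 15, 16] all require $v=\operatorname{Var}(\xi\mid\eta)$ to be integrable.

Since $D$ is scale invariant, $D_n$ makes sense whenever $v<\infty$ almost surely. We ask when $D_n\to0$ in this generality, and in particular when this happens for almost every realization of the side information. We give necessary and sufficient conditions for convergence almost surely, in probability, and in mean. Apart from a finite-entropy condition, they involve only one pair $(\xi,\eta)$.

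To describe the almost sure criterion, let $R_\varepsilon$ be the least variance of independent Gaussian noise that must be added to $\xi$ to bring $D(\,\cdot\mid\eta)$ down to $\varepsilon$. Let $m(x)=\mathbb E\min(v,x)$, and suppose that $v$ is almost surely finite and not almost surely zero. Then $D_n\to0$ almost surely if and only if some $D_{n_0}$ is finite with positive probability and
$$\mathbb E\Big[\frac{R_\varepsilon}{m(R_\varepsilon)};\,R_\varepsilon>0\Big]<\infty\qquad\text{for every }\varepsilon>0.\tag{1.1}$$
This has the form of Erickson's test [4] for random walks with undefined mean.

When $\mathbb Ev=\infty$, a single summand carries almost all of the conditional variance infinitely often; see Kesten [6] and Erickson [4]. That summand may be discrete. It must then be smoothed by smaller summands, which may need smoothing themselves, and errors could accumulate over an unbounded number of scales. We prevent this with a smoothing inequality that is uniform over all laws of finite variance, deduced from [2]. It leads to a renewal estimate: under our conditions, the mean time needed to become smooth at a given scale is of the same order as the time needed for the variance to reach that scale. The underlying device of adding Gaussian noise and removing it by de Bruijn's identity comes from [1, 3] and is also used in [16].

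Section 2 contains the criteria and two examples. Section 3 introduces the two scales and proves the renewal estimate. Section 4 proves the main theorem, and Appendix A proves the smoothing inequality.

## 2. Main result

Throughout, $\xi$ is real and $\eta$ takes values in any measurable space. We set $h=-\infty$ and $D=\infty$ for laws without a density. The letter $G$ denotes a standard Gaussian variable independent of everything else.

Assume that
$$v=\operatorname{Var}(\xi\mid\eta)<\infty\ \text{ a.s.},\qquad \mathbb P(v>0)>0.\tag{2.1}$$
Let $\bar\xi$ be $\xi$ minus the mean of its conditional law. The function $m(x)/x=\mathbb E[1\wedge v/x]$ decreases continuously from $\mathbb P(v>0)$ to $0$, strictly once it is below $\mathbb P(v>0)$. Let $n_*$ be the least integer greater than $1/\mathbb P(v>0)$. For $n\ge n_*$, define $b_n>0$ and the random variable $\delta_n$ by
$$n\,\mathbb E\Big[1\wedge\frac v{b_n}\Big]=1,\qquad \delta_n=D\big(\xi+\sqrt{b_n}\,G\mid\eta\big).$$
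We use the finite-entropy condition
$$\mathbb P(D_{n_0}<\infty)>0\quad\text{for some }n_0\ge1,\tag{F}$$
and a Lindeberg condition that concerns only the summands of small conditional variance:
$$\lim_{\kappa\downarrow0}\ \limsup_{n\to\infty}\ \frac n{b_n}\,\mathbb E\big[\bar\xi^{\,2};\ \bar\xi^{\,2}>\theta b_n,\ v\le\kappa b_n\big]=0\quad\text{for every }\theta>0.\tag{L}$$

**Theorem 2.1 (Criteria for the entropic CCLT).** *Let $(\xi_i,\eta_i)_{i\geq1}$ be i.i.d. copies of a pair satisfying (2.1).*

*(i) $D_n\to0$ almost surely if and only if (F) holds and*
$$\sum_{n\ge n_*}\mathbb P(\delta_n>\varepsilon)<\infty\quad\text{for every }\varepsilon>0.\tag{2.2}$$

*(ii) $D_n\to0$ in probability if and only if (F) and (L) hold and*
$$n\,\mathbb P(\delta_n>\varepsilon)\to0\quad\text{for every }\varepsilon>0.\tag{2.3}$$

*(iii) $\mathbb ED_n\to0$ if and only if $\mathbb ED_{n_0}<\infty$ for some $n_0$, (L) holds, and*
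$$n\,\mathbb E[\delta_n;\ \delta_n>\varepsilon]\to0\quad\text{for every }\varepsilon>0.\tag{2.4}$$

**Remark 2.2 (The integral test).** Put $u(x)=x/m(x)$ for $x>0$, put $u(0)=0$, and let
$$R_\varepsilon=\inf\{s>0:D(\xi+\sqrt s\,G\mid\eta)\le\varepsilon\}.$$
We have $\delta_n>\varepsilon$ exactly when $R_\varepsilon>b_n$, that is, when $u(R_\varepsilon)>n$. So (2.2) says that $\mathbb Eu(R_\varepsilon)<\infty$ for all $\varepsilon>0$, which is (1.1). If $\mathbb P(v>x)\asymp x^{-\alpha}$ with $0<\alpha<1$, the test reads $\mathbb ER_\varepsilon^\alpha<\infty$.

**Remark 2.3 (Comparison with the integrable case).** Suppose that $\sigma^2=\mathbb Ev<\infty$. Then $b_n\sim n\sigma^2$, $\mathbb E\bar\xi^{\,2}<\infty$, and $\delta_n\le v/(2b_n)$ by Lemma 3.1(c) below. Hence (L) and (2.2)–(2.4) hold automatically, and almost sure convergence is equivalent to (F) alone. This allows the conditional law of $\xi$ to be discrete with positive probability, in which case $\mathbb ED_n=\infty$ for all $n$.

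The sufficiency theorem of [16] follows from (iii). Write $V_n=\sum_{i\le n}\operatorname{Var}(\xi_i\mid\eta_i)$. If $\mathbb Eh(W_{n_0}\mid\boldsymbol\eta_{n_0})>-\infty$, then $D_{n_0}$ and $\log V_{n_0}$ are integrable. For $n\ge n_0$, exchangeability and Jensen's inequality give
$$\mathbb E[\log(V_{n_0}/n_0)\mid V_n]\le\log(V_n/n)\le V_n/n.$$
Thus $\log(V_n/n)$ is uniformly integrable, and
$$\mathbb Eh(W_n\mid\boldsymbol\eta_n)=\tfrac12\mathbb E\log(2\pi eV_n/n)-\mathbb ED_n\to\tfrac12\log(2\pi e\sigma^2).$$

**Example 2.4 (Noise with a random scale).** Let $\xi=\sqrt\eta\,X$, where $\eta>0$ is independent of $X$, $\operatorname{Var}X=1$, and $0<D(X)<\infty$. Then $v=\eta$ and $R_\varepsilon=c_\varepsilon v$, with $c_\varepsilon>0$ for $\varepsilon<D(X)$. If $\mathbb Ev=\infty$, then for every $\ell$,
$$\mathbb E[u(v);v>\ell]\ \ge\ \frac{\mathbb E[v\wedge x;\,v>\ell]}{m(x)}\ \longrightarrow\ 1\qquad(x\to\infty),$$
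so $\mathbb Eu(v)=\infty$. Since $u(cx)\ge(c\wedge1)u(x)$, the test fails. In this family, therefore, $D_n\to0$ almost surely exactly when $\mathbb Ev<\infty$.

**Example 2.5 (Quantized Gaussian noise).** Fix $0<\alpha<1$ and $\beta>0$. Let $\mathbb P(\eta>x)=x^{-\alpha}$ for $x\ge1$, and set
$$\xi=a\Big\lfloor\frac{\sqrt\eta\,G_1}{a}\Big\rfloor+G_2,\qquad a^2=\frac{\eta}{(1+\log\eta)^{\beta}},$$
where $G_1,G_2$ are standard Gaussian and $\eta,G_1,G_2$ are independent. The conditional Fisher information is at most $1$. We claim that
$$\mathbb ED_n\to0\ \text{ for every }\beta>0,\qquad\qquad D_n\to0\text{ a.s.}\iff\alpha\beta>1.$$

Given $\eta$, the $L^2$ distance from $\bar\xi$ to $\sqrt\eta\,G_1$ is at most $a+1$. Hence $v\asymp\eta$, $b_n\asymp n^{1/\alpha}$, and the conditional $L^2$ distance from $\bar\xi$ to $\sqrt v\,G_1$ is at most $2(a+1)$. Lemma 3.1(e) gives $R_\varepsilon\le4(a+1)^2/\varepsilon^2$.

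For a lower bound, recall that an integer variable of variance $w$ has Shannon entropy at most $\frac12\log(2\pi e(w+\frac1{12}))$. For large $\eta$, the integer part above therefore has entropy at most $\frac12\log(4\pi ev/a^2)$, and
$$D(\xi+\sqrt s\,G\mid\eta)\ge\frac12\log\frac{a^2}{4\pi e(1+s)}.$$
So $R_\varepsilon\asymp a^2$ as $\eta\to\infty$. The test becomes $\mathbb Ea^{2\alpha}<\infty$, which means $\alpha\beta>1$.

For the mean, note that $D_1\le\frac12\log v$ is integrable. Condition (L) follows from $\mathbb E[\bar\xi^{\,4}\mid\eta]\le Cv^2$. Since $(a+1)^2=o(v)$ as $\eta\to\infty$, the event $\delta_n>\varepsilon$ forces $v>A_nb_n$ for some deterministic $A_n\to\infty$. Together with $\delta_n\le\frac12\log(1+v/b_n)$, this gives (2.4).

Finally, the squared Wasserstein distance from the standardized conditional law of $W_n$ to $\mathcal N(0,1)$ is at most $4V_n^{-1}\sum_{i\le n}(a_i+1)^2$. This tends to zero almost surely, because $V_n/n\to\infty$. So for $\alpha\beta\le1$, almost sure weak convergence and bounded Fisher information do not imply almost sure entropic convergence.

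## 3. Entropy scales and smoothing times

We first work with deterministic laws, and then apply the results to the random conditional laws.

### 3.1. Two scales and a smoothing inequality

All laws in this subsection are laws on $\mathbb R$ with finite variance $v(\cdot)$. We write $\gamma_s=\mathcal N(0,s)$, $J$ for Fisher information, and $\mathcal W$ for the quadratic Wasserstein distance. We use the following standard facts.

* **De Bruijn's identity** [1, 13]. For $0\le x<y$,
$$h(\mu*\gamma_y)-h(\mu*\gamma_x)=\frac12\int_x^yJ(\mu*\gamma_s)\,ds.\tag{3.1}$$
For $x=0$, both sides are infinite exactly when $D(\mu)=\infty$.
* **Fisher-information inequalities** [13]. The functional $J$ is convex, $J(\mu)\ge1/v(\mu)$, and $J(\mu*\nu)\le J(\mu)$. Moreover, $J(\mu*\nu)\le\lambda^2J(\mu)+(1-\lambda)^2J(\nu)$ for $0<\lambda<1$.
* **The entropy power inequality** [13], in the weaker form $D(\mu*\nu)\le\max\{D(\mu),D(\nu)\}$.
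* **The HWI inequality** [10] **and Talagrand's inequality** [14]. If $J(\mu)<\infty$, then $h(\nu)-h(\mu)\le\sqrt{J(\mu)}\,\mathcal W(\mu,\nu)$. If $\nu$ is centered with variance $w>0$, then $\mathcal W^2(\nu,\gamma_w)\le2wD(\nu)$.

Define
$$d_\mu(s)=D(\mu*\gamma_s)\quad(s\ge0),\qquad \Delta_\mu(s)=h(\mu*\gamma_s)-h(\mu)\quad(s>0),$$
with $\Delta_\mu(0)=0$. By (3.1) and $J\geq 1/v$, the function $d_\mu$ is nonincreasing, and it is continuous on $(0,\infty)$. If $D(\mu)<\infty$, then $\Delta_\mu$ is continuous and increasing on $[0,\infty)$. The two scales are
$$r_\varepsilon(\mu)=\inf\{s>0:d_\mu(s)\le\varepsilon\},\qquad q_\varepsilon(\mu)=\sup\{s\ge0:\Delta_\mu(s)\le\varepsilon\}.$$
Informally, $\mu$ looks Gaussian above the scale $r_\varepsilon$ and is smooth below the scale $q_\varepsilon$. Both transform like variances under affine maps. We have $q_\varepsilon(\mu)>0$ if and only if $D(\mu)<\infty$, and for $s>0$,
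$$d_\mu(s)\le\varepsilon\iff r_\varepsilon(\mu)\le s,\qquad\qquad\Delta_\mu(s)\le\varepsilon\iff q_\varepsilon(\mu)\ge s.$$

**Lemma 3.1 (Properties of the scales).**

*(a) $r_\varepsilon(\mu*\nu)\le r_\varepsilon(\mu)+r_\varepsilon(\nu)$ and $q_\varepsilon(\mu*\nu)\ge q_\varepsilon(\mu)+q_\varepsilon(\nu)$.*

*(b) $D(\mu)\le\Delta_\mu(s)+d_\mu(s)$ for $s>0$. In particular, $D(\mu)\le2\varepsilon$ if $r_\varepsilon(\mu)\le s\le q_\varepsilon(\mu)$ for some $s>0$.*

*(c) If $s\geq0$ and $v(\mu)+s>0$, then*
$$d_{\mu*\nu}(s)\le d_\mu(s)+\frac12\log\frac{v(\mu*\nu)+s}{v(\mu)+s}.$$
*In particular, $d_\nu(s)\le\frac12\log(1+v(\nu)/s)\le v(\nu)/(2s)$ for $s>0$.*

*(d) If $D(\nu)<\infty$, then $d_\mu(v(\nu))\le D(\mu*\nu)+\sqrt{2D(\nu)}$.*

*(e) If $\mu$ is centered, then $r_\varepsilon(\mu)\le\varepsilon^{-2}\,\mathcal W^2(\mu,\gamma_{v(\mu)})$.*

*(f) For all $M,\varepsilon,a>0$ there is $\theta>0$ with the following property. If $\rho$ is a finite convolution of centered laws $\nu_i$, with $v(\rho)\le M$ and $\sum_i\int_{y^2>\theta}y^2\,d\nu_i\le\theta$, then $r_\varepsilon(\rho)\le a$.*

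*Proof.* (a) For $x>r_\varepsilon(\mu)$ and $y>r_\varepsilon(\nu)$, apply the entropy power inequality to $\mu*\gamma_x$ and $\nu*\gamma_y$. This gives the first claim.

For the second, let $x=q_\varepsilon(\mu)$ and $y=q_\varepsilon(\nu)$. If $xy=0$, use $\Delta_{\mu*\nu}\le\min(\Delta_\mu,\Delta_\nu)$, which follows from (3.1). Otherwise, with $\lambda=x/(x+y)$,
$$\Delta_{\mu*\nu}(x+y)=\frac{x+y}2\int_0^1J(\mu*\gamma_{sx}*\nu*\gamma_{sy})\,ds\le\lambda\Delta_\mu(x)+(1-\lambda)\Delta_\nu(y)\le\varepsilon.$$
The first inequality here is a form of Rioul's mutual information inequality [11].

(b) If $D(\mu)<\infty$, the right side exceeds the left by $\frac12\log(1+s/v(\mu))$. Otherwise both sides are infinite.

(c) The first claim restates $h(\mu*\nu*\gamma_s)\ge h(\mu*\gamma_s)$. For the second, take $\mu$ to be a point mass.

(d) Center $\nu$ and put $w=v(\nu)$. Since $J(\mu*\gamma_w)\le1/w$,
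$$h(\mu*\nu)-h(\mu*\gamma_w)\le w^{-1/2}\,\mathcal W(\nu,\gamma_w)\le\sqrt{2D(\nu)}.$$
The two laws on the left have the same variance.

(e) The HWI inequality for $\mu*\gamma_s$ and $\gamma_{v(\mu)+s}$ gives $d_\mu(s)\le s^{-1/2}\,\mathcal W(\mu,\gamma_{v(\mu)})$.

(f) Otherwise there are counterexamples $\rho_j$ with $\theta_j\to0$ and $v(\rho_j)\to w\in[0,M]$. By Lindeberg's theorem, or trivially if $w=0$, we have $\rho_j\to\gamma_w$ weakly. The second moments converge, so $\mathcal W(\rho_j,\gamma_{v(\rho_j)})\to0$. This contradicts (e). ∎

Convolving more laws increases $q_\varepsilon$, but part (a) does not improve the tolerance $\varepsilon$. The next result does, uniformly in the variances and shapes of the laws.

**Theorem 3.2 (Smoothing inequality).** *For every $M>0$ there is $C_M<\infty$ such that, for all $s>0$, $K\ge1$ and laws $\nu_1,\dots,\nu_K$ of finite variance,*
$$\max_{i\le K}\Delta_{\nu_i}(s)\le M\quad\Longrightarrow\quad\Delta_{\nu_1*\dots*\nu_K}(s)\le\frac{C_M}K.$$

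The proof is in Appendix A.

### 3.2. The conditional smoothing time

Let $\mu_i$ be the centered conditional law of $\xi_i$ given $\eta_i$. These are i.i.d. random laws. Put
$$v_i=v(\mu_i),\qquad V_n=v_1+\dots+v_n,\qquad\rho_n=\mu_1*\dots*\mu_n,$$
where an empty convolution is the point mass at $0$. Then $D_n=D(\rho_n)$. The variables $\delta_n$ and $R_\varepsilon$ have the laws of $d_{\mu_1}(b_n)$ and $r_\varepsilon(\mu_1)$. Note that $\delta_n$ is nonincreasing in $n$, and that $b_n/n=m(b_n)$ is nondecreasing.

Let $Z_n=\sum_{i\le n}(1\wedge v_i/b_n)$. Then $\mathbb EZ_n=1$ and $\mathbb EZ_n^2\le2$. The Paley–Zygmund and Markov inequalities give, for $0<\kappa\le1$,
$$\mathbb P(V_n\ge b_n/2)\ge\frac18,\qquad\mathbb P(V_n\le b_{2n})\ge\frac12,\qquad\mathbb P(v>\kappa b_n)\le\frac1{\kappa n}.\tag{3.2}$$

In Section 4 we show that each set of conditions in Theorem 2.1 implies
$$r_\varepsilon(\rho_n)/b_n\to0\ \text{ in probability, for every }\varepsilon>0.\tag{S}$$
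Split $\{1,\dots,n\}$ into $2A$ nearly equal blocks and use the subadditivity of $r_\varepsilon$. This shows that (S) implies
$$\mathbb P\big(r_\varepsilon(\rho_n)>b_{\lfloor n/A\rfloor}\big)\to0\quad\text{for every fixed integer }A\ge1.\tag{3.3}$$

**Proposition 3.3 (Smoothing time).** *Assume (2.1), (F) and (S), and fix $\varepsilon\in(0,1]$. Let*
$$T(x)=\min\{n\ge0:q_\varepsilon(\rho_n)\ge x\},\qquad t(x)=\mathbb ET(x).$$
*Then $\liminf_nq_\varepsilon(\rho_n)/n>0$ almost surely. Moreover, there are $C,c>0$ such that*
$$t(x)\le Cu(x)\quad(x\ge0),\tag{3.4}$$
$$\mathbb P\big(q_\varepsilon(\rho_n)<b_k\big)\le2e^{-cn/k}\quad(n\ge0,\ k\ge n_*).\tag{3.5}$$

*Proof.* By Lemma 3.1(a), $q_\varepsilon(\rho_n)$ is nondecreasing in $n$, and $q_\varepsilon(\rho_{jn_0})$ dominates a sum of $j$ independent copies of $q_\varepsilon(\rho_{n_0})$. By (F), that variable is positive with positive probability. This proves the first claim and shows that $t(x)<\infty$ for every $x$.

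Choose an integer $K\ge C_3/\varepsilon$, with $C_3$ from Theorem 3.2. Given $n$, put $k=\lfloor n/(2K)\rfloor$. Call a block of $n$ consecutive laws *useful* if its convolution $\nu$ satisfies
$$v(\nu)\ge b_n/2,\qquad d_\nu(b_k)\le1.$$
By (3.2) and (3.3), there is $n_1\ge2Kn_*$ such that, for $n\ge n_1$, a block is useful with probability at least $1/10$.

Fix $n\geq n_1$ and read the sequence $(\mu_i)$ in rounds. In each round, first read blocks of length $n$ until a useful one appears, with convolution $\nu$. Then read further laws until their own convolution $\nu'$ satisfies $q_\varepsilon(\nu')\ge b_k$. Each stage ends at a stopping time, so the mean length of a round is at most $10n+t(b_k)$.

Let $\rho$ be the convolution of all laws read in one round. Since convolution decreases $J$,
$$\begin{aligned}\Delta_\rho(b_n)&\le\frac12\int_0^{b_k}J(\nu'*\gamma_s)\,ds+\frac12\int_{b_k}^{b_n}J(\nu*\gamma_s)\,ds\\&\le\varepsilon+d_\nu(b_k)+\frac12\log\frac{v(\nu)+b_n}{v(\nu)+b_k}\ \le\ 2+\frac12\log3\ <\ 3.\end{aligned}$$
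By Theorem 3.2, the convolution of $K$ rounds has $\Delta(b_n)\le\varepsilon$. Hence
$$t(b_n)\le10Kn+K\,t\big(b_{\lfloor n/(2K)\rfloor}\big)\qquad(n\ge n_1).$$
Choose an integer $C'\ge20K$ such that $t(b_n)\le C'n$ for $n_*\le n<n_1$. By induction, $t(b_n)\le C'n$ for all $n\ge n_*$.

For $x>0$, take $n=\max\{n_*,\lceil u(x)\rceil\}$. Then $b_n\ge x$, and $n\le2n_*u(x)$ because $u(x)\ge1$. This proves (3.4), the case $x=0$ being trivial.

Finally, by Markov's inequality, a block of length $2C'k$ has $q_\varepsilon\ge b_k$ with probability at least $1/2$. Disjoint blocks are independent, so the probability in (3.5) is at most $2^{-\lfloor n/(2C'k)\rfloor}$. ∎

## 4. Proof of Theorem 2.1

Necessity rests on Lemma 3.1(d), which lets us replace all summands but one by a Gaussian variable. For sufficiency, we verify (S) and use Proposition 3.3 to show that $q_\varepsilon(\rho_n)$ exceeds $r_\varepsilon(\rho_n)$.

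### 4.1. Necessity

Each mode of convergence clearly implies its finite-entropy condition, and each implies convergence in probability.

**Necessity of (2.2).** Suppose that $D_n\to0$ almost surely. By Lemma 3.1(d), almost surely for large $n$,
$$d_{\mu_n}(V_{n-1})\le D_n+\sqrt{2D_{n-1}}\to0.$$
So only finitely many of the events $E_n=\{r_\varepsilon(\mu_n)>V_{n-1}\}$ occur.

We use a second-moment argument, as in [4]. For $j<n$, the event $E_n$ is contained in $\{r_\varepsilon(\mu_n)>V_{n-1}-V_j\}$, which is independent of $E_j$. Therefore
$$\mathbb P(E_j\cap E_n)\le\mathbb P(E_j)\,\mathbb P(E_{n-j}).$$
It follows that $N_l=\sum_{n\le l}\mathbf 1_{E_n}$ satisfies $\mathbb EN_l^2\le\mathbb EN_l+2(\mathbb EN_l)^2$. If $\sum_n\mathbb P(E_n)$ diverged, the Kochen–Stone lemma [7] would give
$$\mathbb P(E_n\text{ infinitely often})\ge\limsup_l\frac{(\mathbb EN_l)^2}{\mathbb EN_l^2}\ge\frac12.$$
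So the series converges. By (3.2), $\mathbb P(E_n)\ge\frac12\mathbb P(\delta_{2n}>\varepsilon)$ for $n\geq n_*$. Since $\delta_n$ is monotone, (2.2) follows.

**Necessity of (2.3) and (2.4).** Suppose that $D_n\to0$ in probability. Let $\rho^{(i)}$ be the convolution of $\mu_1,\dots,\mu_n$ with $\mu_i$ omitted, and put
$$B_i=\big\{v(\rho^{(i)})\le b_{2n},\ \ D(\rho^{(i)})\le\varepsilon^2/8,\ \ d_{\mu_i}(b_{2n})>\varepsilon\big\}.$$
The first two requirements are independent of $\mu_i$. By (3.2), they hold together with probability at least $1/3$ for large $n$.

On $B_i$, Lemma 3.1(d) gives $d_{\mu_i}(b_{2n})\le D_n+\varepsilon/2$. Hence $D_n>\varepsilon/2$ and $d_{\mu_i}(b_{2n})\le2D_n$. Also $v_i>2\varepsilon b_{2n}$ by Lemma 3.1(c), while the other variances sum to at most $b_{2n}$. So at most $1+1/(2\varepsilon)$ of the events $B_i$ occur simultaneously. Summing over $i$, we obtain for every nondecreasing $g\ge0$
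$$\frac n3\,\mathbb E[g(\delta_{2n});\,\delta_{2n}>\varepsilon]\le\Big(1+\frac1{2\varepsilon}\Big)\,\mathbb E[g(2D_n);\,D_n>\varepsilon/2].$$
The choice $g=1$, with the monotonicity of $\delta_n$, gives (2.3). If $\mathbb ED_n\to0$, the choice $g(x)=x$ gives (2.4).

**Necessity of (L).** We adapt Feller's classical argument. Suppose that $D_n\to0$ in probability. Fix $\theta>0$ and $0<\kappa\le\min(1,\theta/16)$. Let $\mathbb P_n$ be $\mathbb P$ conditioned on $\{\max_{i\le n}v_i\le\kappa b_n\}$. By (3.2), this event has probability at least $e^{-1/\kappa}-o(1)$. So $D_n\to0$ in $\mathbb P_n$-probability as well.

Put
$$w_n=\frac{V_n}{b_n},\qquad\Lambda_n=\frac1{b_n}\sum_{i\le n}\int_{y^2>\theta b_n}y^2\,d\mu_i\le w_n.$$
Under $\mathbb P_n$ the $\mu_i$, $i\le n$, are still i.i.d., $\mathbb E_nw_n\le1+o(1)$, and $\operatorname{Var}_nw_n\le\kappa\,\mathbb E_nw_n$.

Let $\omega=4/\sqrt{\theta b_n}$, and let hats denote characteristic functions. The numbers $z_i=\hat\mu_i(\omega)-1$ satisfy $|z_i|\le8v_i/(\theta b_n)\le1/2$, so $\log|1+z_i|\ge\operatorname{Re}z_i-|z_i|^2$. Therefore
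$$\begin{aligned}\log|\hat\rho_n(\omega)|+\frac{\omega^2V_n}2&\ge\sum_{i\le n}\int\Big(\cos\omega y-1+\frac{\omega^2y^2}2\Big)d\mu_i-\frac{64\kappa}{\theta^2}w_n\\&\ge\frac6\theta\Lambda_n-\frac{64\kappa}{\theta^2}w_n.\end{aligned}$$
Pinsker's inequality gives $|\hat\rho_n(\omega)-e^{-\omega^2V_n/2}|\le\sqrt{2D_n}$, and $\omega^2V_n=16w_n/\theta$ is tight. So the left side tends to zero in $\mathbb P_n$-probability, and so does $(\Lambda_n-11\kappa w_n/\theta)^+$. The latter is bounded in $L^2(\mathbb P_n)$, whence
$$\limsup_n\mathbb E_n\Lambda_n\le11\kappa/\theta.$$
The expression under the limits in (L) is at most $\mathbb E_n\Lambda_n$. Letting $\kappa\downarrow0$ proves (L).

### 4.2. Sufficiency

**Almost sure convergence.** Assume (F) and (2.2), and fix $\varepsilon\in(0,1]$. For $\ell>0$, let $\rho_n'$ be the convolution of those $\mu_i$, $i\le n$, with $v_i\le\ell$. Then $v(\rho_n')\le\ell n$. Applying the strong law at fixed truncation levels, we get
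$$\frac1n\sum_{i\le n}\mathbf 1_{\{v_i\le\ell\}}\int_{y^2>\theta n}y^2\,d\mu_i\to0\quad\text{a.s., for every }\theta>0.$$
Lemma 3.1(f), after rescaling, shows that $r_\varepsilon(\rho_n')=o(n)$ almost surely. With $x_i=r_\varepsilon(\mu_i)\mathbf 1_{\{v_i>\ell\}}$, subadditivity yields
$$r_\varepsilon(\rho_n)\le o(n)+\sum_{i\le n}x_i\quad\text{a.s.}\tag{4.1}$$
By Remark 2.2 and dominated convergence, $\mathbb Eu(x_1)\to0$ as $\ell\to\infty$.

Both $m$ and $u$ are nondecreasing and $u(b_n)=n$, so $n(1\wedge x/b_n)\le u(x)$ for all $x\ge0$. For $0<a<1$ this gives
$$\mathbb P\Big(\sum_{i\le n}x_i>ab_n\Big)\le\frac na\,\mathbb E\Big[1\wedge\frac{x_1}{b_n}\Big]\le\frac{\mathbb Eu(x_1)}a.$$
Since $b_n/n$ is bounded below and $\ell$ is arbitrary, (S) follows from (4.1). Thus Proposition 3.3 applies. By (3.4) and $u(2x)\le2u(x)$, we can now fix $\ell$ so that
$$\mathbb E\,t(2x_1)<\tfrac12.$$

We use the even-indexed summands to smooth the odd-indexed ones. Cut $\mu_2,\mu_4,\dots$ into consecutive blocks, where the $j$th block is the shortest one whose convolution has $q_\varepsilon\ge2x_{2j-1}$. The block is empty if $x_{2j-1}=0$. The even and odd sequences are independent, so the block lengths are i.i.d. with mean $\mathbb E\,t(2x_1)<1/2$. Almost surely, for all large $j$, the first $j$ blocks contain at most $j-1$ laws.

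Let $\rho_n^{\rm even}$ be the convolution over even $i\le n$. By superadditivity,
$$q_\varepsilon(\rho_n^{\rm even})\ge2\sum_{i\le n,\ i\text{ odd}}x_i\qquad\text{for all large }n.$$
The same holds with the parities exchanged. Adding the two bounds gives $q_\varepsilon(\rho_n)\ge2\sum_{i\le n}x_i$ for large $n$. Since also $\liminf_nq_\varepsilon(\rho_n)/n>0$, (4.1) shows that almost surely, for large $n$,
$$r_\varepsilon(\rho_n)\le o(n)+\tfrac12q_\varepsilon(\rho_n)<q_\varepsilon(\rho_n).$$
By Lemma 3.1(b), $\limsup_nD_n\le2\varepsilon$ almost surely. This proves (i).

**Convergence in probability.** Assume (F), (L) and (2.3). To verify (S), fix $\varepsilon>0$ and $0<a<1$. Take $\theta$ from Lemma 3.1(f) with $M=1/a$. Choose $\kappa\in(0,1)$ so that the upper limit in (L) is less than $a\theta$.

Let $\rho_n'$ now be the convolution of those $\mu_i$, $i\le n$, with $v_i\le\kappa b_n$. We have $\mathbb Ev(\rho_n')\le b_n$. By Markov's inequality, for large $n$ the hypotheses of Lemma 3.1(f) hold for $\rho_n'$, rescaled by $b_n^{-1/2}$, with probability at least $1-2a$. On that event $r_\varepsilon(\rho_n')\le ab_n$.

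For the remaining summands, take $0<\lambda<1$ and note that $b_{\lfloor\lambda n\rfloor}\le\lambda b_n$. If their scales $r_\varepsilon(\mu_i)$ sum to more than $ab_n$, then either one scale exceeds $\lambda b_n$ or there are more than $a/\lambda$ such summands. By (3.2),
$$\mathbb P\Big(\sum_{i\le n}r_\varepsilon(\mu_i)\mathbf 1_{\{v_i>\kappa b_n\}}>ab_n\Big)\le n\,\mathbb P(\delta_{\lfloor\lambda n\rfloor}>\varepsilon)+\frac\lambda{a\kappa}.$$
Let $n\to\infty$ and then $\lambda\downarrow0$. We obtain $\limsup_n\mathbb P(r_\varepsilon(\rho_n)>2ab_n)\le2a$, which proves (S).

Now fix $\varepsilon\le1$ and an integer $A$, and put $k=\lfloor n/A\rfloor$. Lemma 3.1(b), (3.3) and (3.5) give
$$\mathbb P(D_n>2\varepsilon)\le\mathbb P(r_\varepsilon(\rho_n)>b_k)+\mathbb P(q_\varepsilon(\rho_n)<b_k)\le o(1)+2e^{-cA}.$$
Letting $A\to\infty$ proves (ii).

**Convergence in mean.** The conditions of (iii) imply those of (ii). So $D_n\to0$ in probability, and (3.5) holds for $Q_n=q_1(\rho_n)$. It remains to control large values of $D_n$.

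First, apply Lemma 3.1(c) with $\mu$ the law of largest variance among $\mu_1,\dots,\mu_k$. The variance ratio there is at most $1+Z_k$, so
$$d_{\rho_k}(b_k)\le1+\sum_{i\le k}\big(d_{\mu_i}(b_k)-1\big)^++\tfrac12\log(1+Z_k).$$
The middle term tends to zero in $L^1$ by (2.4), and the last is bounded in $L^2$. Hence there is $k_0\ge n_*$ such that
$$\{d_{\rho_k}(b_k):k\ge k_0\}\ \text{ is uniformly integrable.}\tag{4.2}$$

Next, for $k\le n$, cover $\{1,\dots,n\}$ by $\lceil n/k\rceil$ subintervals $I$ of length $k$, allowing overlap. Let $\rho_I$ be the convolution over $I$. One interval carries variance at least $V_n/\lceil n/k\rceil$, so Lemma 3.1(c) gives
$$d_{\rho_n}(s)\le\sum_I\big(1+d_{\rho_I}(s)\big)\qquad(s\ge0).\tag{4.3}$$
(If $V_n+s=0$, both sides are infinite.) By Lemma 3.1(b), for $k_0\le k\le n$,
$$D_n\le\sum_I\big(2+d_{\rho_I}(b_k)\big)\quad\text{on }\{Q_n\ge b_k\}.\tag{4.4}$$

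For each $I$, the event $\{Q_n<x\}$ implies that the convolution of the $n-k$ laws outside $I$ has $q_1<x$. The latter event is independent of $\rho_I$. Put $k_j=2^jk_0$. By (4.2), (4.4) and (3.5), for $k_j\le n$,
$$\mathbb E\big[D_n;\ b_{k_j}\le Q_n<b_{k_{j+1}}\big]\le C\,\frac n{k_j}\,e^{-c(n-k_j)/(2k_j)}\le C'\,\frac{k_j}n,$$
with constants independent of $j$ and $n$. In the same way, (4.3) with $k=n_0$ and $s=0$ gives
$$\mathbb E[D_n;\ Q_n<b_{k_0}]\le2n\,(1+\mathbb ED_{n_0})\,e^{-c(n-n_0)/k_0}\to0.$$

Fix an integer $A$, and for large $n$ let $k$ be the largest $k_j\le n/A$. Summing the last two bounds, we get
$$\mathbb E[D_n;\ Q_n<b_k]\le o(1)+C'/A.$$
On $\{Q_n\ge b_k\}$, the sum in (4.4) has at most $2A$ terms, so it is uniformly integrable by (4.2). Since $D_n\to0$ in probability, $\mathbb E[D_n;Q_n\ge b_k]\to0$. Thus $\limsup_n\mathbb ED_n\le C'/A$ for every $A$, which proves (iii). ∎

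## Appendix A. Proof of Theorem 3.2

We use the entropic Berry–Esseen bound of Bobkov, Chistyakov and Götze [2]. If $X_1,\dots,X_k$ are independent and centered, have finite fourth moments, and satisfy $D(X_i)\le D_0$, then
$$D(X_1+\dots+X_k)\le C(D_0)\,\frac{\sum_i\mathbb EX_i^4}{\big(\sum_i\mathbb EX_i^2\big)^2},\tag{A.1}$$
where $C(D_0)$ depends only on $D_0$. We reduce to this situation by conditioning on integer parts.

By scaling, assume $s=1$. The case $K=1$ is trivial, so let $K\ge2$. Take independent $Y_i\sim\nu_i$, and put $N_i=\lfloor Y_i\rfloor$. Let $\alpha_i$ be the conditional law of $Y_i-N_i$ given $N_i$. The $\alpha_i$ are independent random laws on $[0,1)$, so $h(\alpha_i)\le0$.

Write $H$ for Shannon entropy. The variable $Y_i$ has a density and finite variance, so $H(N_i)<\infty$ and
$$h(Y_i)=H(N_i)+\mathbb Eh(\alpha_i).$$
The integer variable $N_i-\lfloor Y_i+G\rfloor$ is at most $|G|+1$ in absolute value. Its second moment is at most $4$, so its entropy is less than $3$. Hence the mutual information between $N_i$ and $Y_i+G$ is at least $H(N_i)-3$. Since $h(Y_i+G\mid N_i)\ge h(G)>0$, we get $h(Y_i+G)\ge H(N_i)-3$. Therefore
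$$\mathbb E[-h(\alpha_i)]\le\Delta_{\nu_i}(1)+3\le M+3=:M'.\tag{A.2}$$

Call $i$ *good* if $h(\alpha_i)\ge-2M'$. By (A.2), the indices are good independently, each with probability at least $1/2$. For good $i$,
$$\frac{e^{-4M'}}{2\pi e}\le v(\alpha_i)\le\frac14,\qquad D(\alpha_i)\le2M'+1,$$
and the centered fourth moment of $\alpha_i$ is at most $v(\alpha_i)$. If $\pi$ is a convolution of $k\geq1$ such laws, (A.1) gives
$$\Delta_\pi(1)\le D(\pi)+\frac12\log\Big(1+\frac1{v(\pi)}\Big)\le\frac{C(2M'+1)+1}{v(\pi)}\le\frac{C'}k,\tag{A.3}$$
where $C'$ depends only on $M$.

The law $\nu_1*\dots*\nu_K$ is a mixture of translates of $\alpha_1*\dots*\alpha_K$. By (3.1) and the convexity and translation invariance of $J$,
$$\Delta_{\nu_1*\dots*\nu_K}(1)\le\mathbb E\,\Delta_{\alpha_1*\dots*\alpha_K}(1).$$
Let $B$ be the event that at least $(K-1)/4$ of the indices $2,\dots,K$ are good. Hoeffding's inequality gives $\mathbb P(B^c)\le e^{-(K-1)/8}$.

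Removing factors from a convolution can only increase $\Delta$. On $B$, keep the good factors and apply (A.3). On $B^c$, keep only $\alpha_1$. It is independent of $B$, and
$$\Delta_{\alpha_1}(1)\le\tfrac12\log(2\pi e\cdot\tfrac54)-h(\alpha_1)\le2-h(\alpha_1).$$
Using (A.2), we conclude that
$$\Delta_{\nu_1*\dots*\nu_K}(1)\le\frac{4C'}{K-1}+(M'+2)\,e^{-(K-1)/8}\le\frac{C_M}K.\qquad∎$$
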